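\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\DRL}{\mathrm{DRL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\hbl}{\hat{\bm{\ell}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1.~}}

\title{A Short Convergence Proof for\\ Distributionally Robust Post-hoc Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
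\maketitle

\begin{abstract}
A trained classifier can be protected against changes in class frequencies by
rescaling its predicted probabilities. The DROPS method of Wei et al.\ (2023)
learns the scaling from a validation set, and their main theorem bounds its
excess worst-case loss over a divergence ball of class priors. The original
proof passes through six auxiliary lemmas, a bound on an optimal Lagrange
multiplier, and the minimax theorem. We prove the same theorem, for the same
algorithm and parameters, from a single elementary lemma. The idea is to shrink
the average of the algorithm's class weights toward the uniform prior until it
enters the ball. The cost of doing so is cancelled exactly by one term of a
telescoping sum. No duality is needed, all constants are explicit, and the only
outside results used are Hoeffding's lemma and inequality. As a separate
extension, we show that the complexity term in the bound can be removed.
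\end{abstract}

\section{Introduction}

The class frequencies that a model meets in deployment often differ from those
in its training data. When the new frequencies are known, one can correct for
them by multiplying the predicted probabilities by class-dependent factors
\citep{menon2021}. When they are known only approximately, it is natural to
minimize the largest loss over all priors near a target.

\citet{wei2023} proposed DROPS for this purpose. It keeps a pre-trained model
fixed and learns the factors by a primal--dual iteration on a validation set.
Their main result (Theorem~3 in their paper) says that the output is nearly
optimal among \emph{all} scoring functions, up to a sampling error and the error
of the pre-trained model. The obstacle in proving this is that the class weights
visited by the iteration may leave the ball of admissible priors, so the losses
they weight cannot be compared directly with the robust optimum. The original
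proof handles this by showing that the averaged iterates form an approximate
saddle point, exchanging minima and maxima, and bounding an optimal multiplier
to return to the constrained problem.

We instead write down an admissible prior. Let $d$ be the average divergence of
the iterates from the uniform prior, and suppose that it exceeds the radius
$\delta$. Shrinking the averaged weights toward the uniform prior by the factor
$\delta/d$ puts them in the ball. For losses in $[0,B]$, this lowers any weighted
loss by at most $(B/d)(d-\delta)$. The telescoping sum for the iteration contains
a term $-\lambda(d-\delta)$ in which $\lambda$ is ours to choose, and
$\lambda=B/d$ cancels the cost. The theorem then follows from the definition of a
proper loss and one union bound. The complete proof is Appendix~\ref{app:proofs}.

\section{Background}

We keep the setting and most of the notation of \citet{wei2023}.

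\runin{Classes and Scorers}
Let $\cD$ be a distribution on $\X\times[m]$, with $m\ge2$. Write
$\eta_i(x)=\Pp(y=i\mid x)$ and $\pi_i=\Pp(y=i)$. Let $\Delta_m$ be the
probability simplex in $\R^m$ and $u\in\Delta_m$ the uniform prior. A
\emph{scorer} is a measurable map $f:\X\to\Delta_m$. The pre-trained model is a
fixed scorer $\hat\eta$, and its error is
\[
\gamma=\E_x\|\hat\eta(x)-\eta(x)\|_1 .
\]

\runin{Losses}
A loss $\ell:[m]\times\Delta_m\to\R_+$ is \emph{proper} if
$\sum_i p_i\,\ell(i,p)\le\sum_i p_i\,\ell(i,z)$ for all $p,z\in\Delta_m$. The
vector $\bl(f)$ of per-class losses has entries
\[
\ell_i(f)=\E[\ell(i,f(x))\mid y=i]=\frac1{\pi_i}\E_x[\eta_i(x)\,\ell(i,f(x))].
\]
The validation set $S=((x_s,y_s))_{s=1}^n$ is drawn from $\cD^n$. We write
$\hat\pi_i$ for the fraction of $S$ in class $i$, and $\hbl(f)$ for the vector
whose entry $\hat\ell_i(f)$ is the average of $\ell(i,f(x_s))$ over that class.

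\runin{The Robust Objective}
Let $D$ be a divergence on $\Delta_m$, and abbreviate $D(g)=D(g,u)$, so that
$D\ge0$ and $D(u)=0$. For $\delta>0$, the admissible priors and the
distributionally robust loss are
\[
\G(\delta)=\{g\in\Delta_m: D(g)\le\delta\},\qquad
\DRL(f;\delta)=\max_{g\in\G(\delta)}\ip{g}{\bl(f)} .
\]

\section{Robust Post-hoc Classifiers under Class Prior Shifts}

\subsection{The Post-hoc Procedure}

For $\beta\in\Delta_m$ with positive entries, let $f_\beta$ be the scorer with
$f_{\beta,i}(x)=\beta_i\hat\eta_i(x)/\sum_j\beta_j\hat\eta_j(x)$, and let $\cF$
be the class of these scorers. DROPS is defined whenever every class occurs in
$S$. It starts from $g^1=u$ and any $\lambda^1\in[0,R]$, and repeats three steps
for $t=1,\dots,T$.

\runin{Step 1: rescaling the model}
Let $f^t\in\cF$ be given by
$f^t_i(x)\propto g^t_i\,\hat\eta_i(x)/\hat\pi_i$, and put $a^t=\hbl(f^t)$.

\runin{Step 2: moving the multiplier}
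Set
$\lambda^{t+1}=\operatorname{clip}_{[0,R]}\big(\lambda^t+\eta_\lambda(D(g^t)-\delta)\big)$.

\runin{Step 3: moving the class weights}
Define $g^{t+1}\in\Delta_m$ by $g^{t+1}_i\propto g^t_i\exp(\eta_g v^t_i)$, where
$v^t=a^t-\lambda^t\nabla D(g^t)$ and $\nabla D$ is any subgradient.

\medskip
The output is $\bar f=\avg f^t$. This is the exponentiated-gradient procedure
to which the original theorem applies. (The experiments of \citet{wei2023} use a
simplified form of Step~3.)

\subsection{Convergence Guarantee}

\citet{wei2023} write $|\cF|$ for an unspecified measure of the complexity of
$\cF$. They use it as a cardinality in a union bound, and point to covering
numbers for controlling it. Accordingly, we let $|\cF|$ be the least number of
scorers such that each $f\in\cF$ is within distance $n^{-1/2}$ of one of them,
uniformly in $x$. This is at most the cardinality of $\cF$.
Section~\ref{sec:free} shows that the result does not depend on this
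interpretation.

We measure distances between predictions in the Euclidean norm and distances
between priors in the $1$-norm. Other $p$-norms change the Lipschitz constants by
at most a factor $\sqrt m$.

\begin{theorem}[{\citealp[Theorem 3]{wei2023}}, with explicit constants]
\label{thm:main}
Fix $\delta>0$ and $\alpha\in(0,1)$. Let $\ell$ be a proper loss with values in
$[0,B]$ that is convex and $L_\ell$-Lipschitz in the prediction. Let $D(\cdot)$
be convex, $L_D$-Lipschitz and at most $B_D$. Assume that $1/\pi_i\le Z$ for all
$i$ and that $n\ge 8Z\log(2m/\alpha)$. Run DROPS with
\[
R=\frac{2BZ}{\delta},\qquad
\eta_\lambda=\frac{R}{B_D\sqrt n},\qquad
\eta_g=\frac1M\sqrt{\frac{\log m}{n}},\qquad\text{where } M=2BZ+RL_D .
\]
Put $K=\max\{B_D,\delta\}$ and
\[
\varepsilon=\sqrt{\frac{\log(4m|\cF|/\alpha)}{2n}},\qquad
r=\frac{1+n/T}{\sqrt n}\Big(M\sqrt{\log m}+\frac{RK^2}{2B_D}\Big).
\]
Then, with probability at least $1-\alpha$ over $S$,
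\begin{equation}\label{eq:main}
\DRL(\bar f;\delta)-\inf_{f:\X\to\Delta_m}\DRL(f;\delta)
\;\le\;6BZ\varepsilon+BZ\gamma+\frac{4L_\ell}{\sqrt n}+r .
\end{equation}
In particular, when $T$ is at least of order $n$, the right side is
\[
\cO\bigg(\sqrt{\frac{\log(m|\cF|/\alpha)}{n}}+\E_x\|\hat\eta(x)-\eta(x)\|_1\bigg).
\]
\end{theorem}

As in the original statement, $\cO(\cdot)$ hides the constants in the hypotheses.
The condition written there as $T=\cO(n)$ means $T=\Theta(n)$, which is how the
original proof uses it.

We prove the theorem in Appendix~\ref{app:main}. The whole optimization argument
is contained in the following deterministic lemma, which involves neither
scorers nor data.

\begin{lemma}[An admissible prior from the iterates]\label{lem:key}
Let $D$ and the parameters be as in Theorem~\ref{thm:main}, and run Steps 2 and 3
with arbitrary vectors $a^1,\dots,a^T\in[0,B]^m$. There is a prior
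$g^\dagger\in\G(\delta)$ such that, for all $g\in\G(\delta)$ and all
$b\in[0,B]^m$,
\[
\avg\ip{g}{a^t}\;\le\;\ip{g^\dagger}{b}+\avg\ip{g^t}{a^t-b}+r .
\]
\end{lemma}

To apply the lemma, we take $b=\bl(f)$ for a competing scorer $f$. Up to sampling
error, the left side bounds the loss of $\bar f$ under the prior $g$. The first
term on the right is at most $\DRL(f;\delta)$, because $g^\dagger$ is admissible.
The second is at most a small error, because $\ell$ is proper.

\subsection{Dispensing with the Complexity Term}\label{sec:free}

The class $\cF$ is usually infinite, and even its uniform covering number can be
infinite. The next result removes this quantity. It therefore gives the original
bound under every interpretation of $|\cF|\ge1$.

\begin{theorem}\label{thm:free}
Under the hypotheses of Theorem~\ref{thm:main}, let
$\varepsilon_0=\sqrt{\log(4m/\alpha)/(2n)}$. For a universal constant $C$, with
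probability at least $1-\alpha$,
\[
\DRL(\bar f;\delta)-\inf_{f:\X\to\Delta_m}\DRL(f;\delta)
\;\le\;10BZ\varepsilon_0+BZ\gamma+\frac{CZL_\ell\,m^{3/2}}{\sqrt n}+r .
\]
Since $m\le Z$, the right side is $\cO\big(\sqrt{\log(m/\alpha)/n}+\gamma\big)$
when $T$ is at least of order $n$.
\end{theorem}

Appendix~\ref{app:free} proves this by replacing the union bound with a
Rademacher estimate. The proof of Theorem~\ref{thm:main} does not use it.

\section{Related Work}

\runin{Guarantees for Robust Post-hoc Classifiers}
Theorem~\ref{thm:main} is due to \citet{wei2023}, and theirs is the only earlier
proof that we know. It builds on \citet{narasimhan2019} and \citet{wang2022};
related guarantees for plug-in classifiers appear in \citet{narasimhan2022}.
From this line of work we keep the split into optimization, estimation and
approximation errors, and our quantity $\zeta$ below is a version of the
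approximation error of \citet{wang2022}. Our argument dispenses with the optimal
multiplier and its bound (Lemma~5 of \citealp{wei2023}), the minimax exchange,
the formula for the Bayes-optimal scorer (their Lemma~2), and the separate
Chernoff bound on the empirical priors (their Lemma~4). Their two regret lemmas
become one telescoping sum, which we prove in full. Their generalization and
plug-in lemmas become a few lines each.

\runin{Primal--Dual Methods}
The tools behind Lemma~\ref{lem:key} are classical. The potential adds the
relative entropy used by \citet{freund1999} to the squared distance used by
\citet{zinkevich2003}. Such sums are standard for saddle-point methods
\citep{nedic2009} and for online learning with long-term constraints
\citep{mahdavi2012,xwei2019}; \citet{mahdavi2012} also choose the comparison
multiplier after the run. Moving an infeasible point toward a strictly feasible
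one is the device behind the error bound of \citet{robinson1975}; see also
\citet{bertsekas1999}. Closest in spirit is the direct analysis by
\citet{chen2017} of the worst case over the whole simplex, where every iterate is
admissible. Our contribution is to combine these ideas so that an equally direct
analysis applies to DROPS.

\section{Conclusions}

The convergence of DROPS follows from one telescoping sum, one convex combination
with the uniform prior, the definition of a proper loss, and a union bound. This
gives the theorem of \citet{wei2023} with explicit constants, and a further
argument removes its complexity term. Like the original theorem, our results
assume a bounded Lipschitz loss and a Lipschitz divergence. They do not cover the
unmodified logarithmic loss or Kullback--Leibler divergence.

\appendix

\section{Proofs}\label{app:proofs}

We use two facts from \citet{hoeffding1963}. Let $V$ take values in an interval
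of length $w$. Hoeffding's lemma states that
$\log\E e^{\tau V}\le\tau\E V+\tau^2w^2/8$. Hoeffding's inequality states that
the mean of $n$ independent copies of $V$ differs from $\E V$ by more than
$w\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $\bar g=\avg g^t$ and $d=\avg D(g^t)$. Define
\[
(\theta,\lambda)=
\begin{cases}
(1,\;0) & \text{if } d\le\delta,\\
(\delta/d,\;B/d) & \text{if } d>\delta,
\end{cases}
\qquad\qquad g^\dagger=\theta\bar g+(1-\theta)u .
\]
Then $0\le\lambda\le B/\delta\le R$. By convexity and $D(u)=0$, we have
$D(g^\dagger)\le\theta d\le\delta$, so $g^\dagger\in\G(\delta)$. For every
$b\in[0,B]^m$,
\begin{equation}\label{eq:shrink}
\ip{\bar g-g^\dagger}{b}=(1-\theta)\ip{\bar g-u}{b}\le(1-\theta)B=\lambda(d-\delta).
\end{equation}

Now fix $g\in\G(\delta)$, put $c_t=D(g^t)-\delta\in[-K,K]$, and consider
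\[
\Phi_t=\frac{\KL(g\,\|\,g^t)}{\eta_g}+\frac{(\lambda^t-\lambda)^2}{2\eta_\lambda}\ \ge0 .
\]
Since $g^t$ has positive entries and $D$ is $L_D$-Lipschitz, any two entries of
$\nabla D(g^t)$ differ by at most $2L_D$ (move a little mass from one class to
the other). So the entries of $v^t$ lie in an interval of length
$B+2RL_D\le2M$. Hoeffding's lemma, and the fact that clipping does not increase
the distance to $\lambda$, give respectively
\begin{align*}
\KL(g\,\|\,g^{t+1})-\KL(g\,\|\,g^t)
&=\log\sum_i g^t_ie^{\eta_gv^t_i}-\eta_g\ip{g}{v^t}
\le\eta_g\ip{g^t-g}{v^t}+\tfrac12\eta_g^2M^2,\\
(\lambda^{t+1}-\lambda)^2-(\lambda^t-\lambda)^2
&\le2\eta_\lambda(\lambda^t-\lambda)c_t+\eta_\lambda^2K^2 .
\end{align*}
By convexity, $\ip{g-g^t}{\nabla D(g^t)}\le D(g)-D(g^t)\le-c_t$, and hence
$\ip{g^t-g}{v^t}\le\ip{g^t-g}{a^t}-\lambda^tc_t$. The terms $\lambda^tc_t$
therefore cancel in the increment of $\Phi$:
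\[
\Phi_{t+1}-\Phi_t\le\ip{g^t-g}{a^t}-\lambda c_t+\rho,
\qquad \rho=\tfrac12(\eta_gM^2+\eta_\lambda K^2).
\]
We have $\Phi_1\le(\log m)/\eta_g+R^2/(2\eta_\lambda)$, so substituting the step
sizes gives $\Phi_1/T+\rho\le r$. Averaging over $t$ and using $\Phi_{T+1}\ge0$,
\[
\avg\ip{g}{a^t}\;\le\;\avg\ip{g^t}{a^t-b}+\ip{\bar g}{b}-\lambda(d-\delta)+r .
\]
By \eqref{eq:shrink}, $\ip{\bar g}{b}-\lambda(d-\delta)\le\ip{g^\dagger}{b}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For a sample in which every class occurs, define
\[
\xi=\sup_{f\in\cF}\|\hbl(f)-\bl(f)\|_\infty,\qquad
\zeta=\max_i\,\E_x\bigg|\frac{\eta_i(x)}{\pi_i}-\frac{\hat\eta_i(x)}{\hat\pi_i}\bigg| .
\]

\runin{A deterministic bound}
Fix any scorer $f$ and any $t$, and let
$e_i(x)=\ell(i,f^t(x))-\ell(i,f(x))\in[-B,B]$. By Step~1 and properness,
$\sum_i g^t_i\,\hat\eta_i(x)\,e_i(x)/\hat\pi_i\le0$ for every $x$. Therefore
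\[
\ip{g^t}{\bl(f^t)-\bl(f)}
=\sum_i g^t_i\,\E_x\Big[\frac{\eta_i}{\pi_i}\,e_i\Big]
\le\sum_i g^t_i\,\E_x\Big[\Big(\frac{\eta_i}{\pi_i}-\frac{\hat\eta_i}{\hat\pi_i}\Big)e_i\Big]
\le B\zeta ,
\]
and so $\ip{g^t}{a^t-\bl(f)}\le\xi+B\zeta$. For $g\in\G(\delta)$, convexity of
$\ell$ and Lemma~\ref{lem:key} with $b=\bl(f)$ give
\[
\ip{g}{\bl(\bar f)}\le\avg\ip{g}{a^t}+\xi\le\ip{g^\dagger}{\bl(f)}+2\xi+B\zeta+r .
\]
As $g^\dagger\in\G(\delta)$, we conclude that
\begin{equation}\label{eq:det}
\DRL(\bar f;\delta)\le\inf_{f:\X\to\Delta_m}\DRL(f;\delta)+2\xi+B\zeta+r .
\end{equation}

\runin{Sampling error}
If $\varepsilon\ge1/(2Z)$, the right side of \eqref{eq:main} exceeds $B$. Then
\eqref{eq:main} holds whenever every class occurs in $S$, which fails with
probability at most $me^{-n/Z}\le\alpha$. So assume $\varepsilon<1/(2Z)$.

For a fixed scorer $f$, the quantity $\hat\pi_i(\hat\ell_i(f)-\ell_i(f))$ is the
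mean of the $n$ independent variables
$\mathbf 1\{y_s=i\}\big(\ell(i,f(x_s))-\ell_i(f)\big)$. These have mean zero and
lie in $[-\ell_i(f),B-\ell_i(f)]$. By Hoeffding's inequality and a union bound,
except with probability $2m(|\cF|+1)e^{-2n\varepsilon^2}\le\alpha$,
\[
|\hat\pi_i-\pi_i|\le\varepsilon
\qquad\text{and}\qquad
\hat\pi_i\,|\hat\ell_i(f)-\ell_i(f)|\le B\varepsilon
\]
for all $i$ and all $f$ in the cover that defines $|\cF|$. On this event,
$\hat\pi_i\ge1/(2Z)$. Replacing a member of $\cF$ by a nearest point of the cover
changes each of $\ell_i$ and $\hat\ell_i$ by at most $L_\ell/\sqrt n$, so
$\xi\le2BZ\varepsilon+2L_\ell/\sqrt n$. Finally, $\E_x\eta_i=\pi_i$, and
$|\eta_i-\hat\eta_i|\le\frac12\|\eta-\hat\eta\|_1$ because both are probability
vectors. Hence
\begin{equation}\label{eq:zeta}
\zeta=\max_i\frac1{\hat\pi_i}\,
\E_x\Big|\frac{\eta_i}{\pi_i}(\hat\pi_i-\pi_i)+\eta_i-\hat\eta_i\Big|
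\le2Z\varepsilon+Z\gamma .
\end{equation}
Substituting these two bounds in \eqref{eq:det} gives \eqref{eq:main}.
\end{proof}

\section{Extension: A Bound without $|\cF|$}\label{app:free}

Let $\sigma_s$ and $\sigma_{sj}$ be independent uniform signs. For a class $\cH$
of real functions of $(x,y)$, write
$\Rad(\cH)=\E\sup_{h\in\cH}\frac1n\sum_s\sigma_sh(x_s,y_s)$. We use three
standard results.

\begin{itemize}
\item[(a)] If the functions in $\cH$ take values in $[0,B]$, then except with
probability $2e^{-2n\varepsilon_0^2}$, every $h\in\cH$ satisfies
$|\frac1n\sum_sh(x_s,y_s)-\E h|\le2\Rad(\cH)+B\varepsilon_0$
\citep[Theorem~3.3, applied to $h/B$ and $1-h/B$]{mohri2018}.

\item[(b)] For a class of $\R^m$-valued functions $f$, fixed points $x_s$, and
$L$-Lipschitz functions $\phi_s:\R^m\to\R$,
\[
\E\sup_f\sum_s\sigma_s\phi_s(f(x_s))\le\sqrt2\,L\;\E\sup_f\sum_{s,j}\sigma_{sj}f_j(x_s)
\]
\citep[Corollary~4]{maurer2016}.

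\item[(c)] For a family of sets $A$ of VC dimension at most $m$, and at most $n$
fixed points $w_s$, we have
$\E\sup_A\sum_s\sigma_s\mathbf 1\{w_s\in A\}\le C_0\sqrt{mn}$, with $C_0$
universal \citep[Section~3]{boucheron2005}.
\end{itemize}

The link between $\cF$ and (c) is the exponential form of the Gumbel-max trick
(see, e.g., \citealp{maddison2014}). All suprema over $\beta$ below are
measurable, since $f_\beta(x)$ is continuous in $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $W_1,\dots,W_m$ be independent exponential variables of mean one, and fix a
class $j$ and the sample. If $\hat\eta_j(x)=0$, then $f_{\beta,j}(x)=0$ for all
$\beta$. Otherwise, $j$ minimizes $W_k/(\beta_k\hat\eta_k(x))$ over $k$ with
probability $f_{\beta,j}(x)$. That is,
\[
f_{\beta,j}(x)=\Pp_W\big(w_k(x)\le\beta_j/\beta_k\ \text{ for all }k\big),
\qquad w_k(x)=\frac{\hat\eta_k(x)W_j}{\hat\eta_j(x)W_k}.
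\]
For fixed $W$, this event says that $w(x)$ lies in a lower orthant of $\R^m$, and
only the orthant depends on $\beta$. Lower orthants have VC dimension at most
$m$: among any $m+1$ points, choose one maximizer of each coordinate, and note
that an orthant containing the chosen points contains all of them. Moving the
expectation over $W$ outside the supremum and applying (c), we obtain
\[
\E_\sigma\sup_\beta\sum_s\sigma_{sj}f_{\beta,j}(x_s)\le C_0\sqrt{mn}.
\]

Let $\cH_i$ consist of the functions
$h_f(x,y)=\mathbf 1\{y=i\}\,\ell(i,f(x))$ with $f\in\cF$. Apply (b) with
$\phi_s=\mathbf 1\{y_s=i\}\,\ell(i,\cdot)$, extended to $\R^m$ by projecting onto
$\Delta_m$. Summing the last display over $j$ gives
\[
\Rad(\cH_i)\le q:=\sqrt2\,C_0L_\ell\,m^{3/2}/\sqrt n .
\]

As in Appendix~\ref{app:main}, we may assume $\varepsilon_0<1/(2Z)$. Except with
probability $4me^{-2n\varepsilon_0^2}=\alpha$, the conclusion of (a) holds for
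every $\cH_i$, and $|\hat\pi_i-\pi_i|\le\varepsilon_0$ for every $i$. Then
$\hat\pi_i\ge1/(2Z)$, and for all $f\in\cF$,
\[
\hat\pi_i\,|\hat\ell_i(f)-\ell_i(f)|
=\Big|\frac1n\sum_sh_f(x_s,y_s)-\E h_f+(\pi_i-\hat\pi_i)\ell_i(f)\Big|
\le2q+2B\varepsilon_0 .
\]
Thus $\xi\le4Zq+4BZ\varepsilon_0$, while \eqref{eq:zeta} holds with
$\varepsilon_0$ in place of $\varepsilon$. Substituting in \eqref{eq:det} proves
the theorem with $C=8\sqrt2\,C_0$.
\end{proof}

\end{document}
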